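# Picking an Expert Without Going Back

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of testing experts one at a time. Each expert has a hidden error rate, drawn from a given distribution, and the total number of trials is limited. An unrestricted searcher may return to any expert for more testing. How many trials does a searcher who never goes back need in order to do equally well?

We prove that a constant factor more trials suffices, provided that one earlier expert may be kept on file, never to be tested again. The constant is the same for every distribution and every budget, and there is no additive loss in the expected error rate. If no expert may be kept on file, matching $t$ unrestricted trials takes $\Theta(t\ln t)$ trials in the worst case.

## 1 Introduction

Imagine that you are interviewing stock brokers and can afford $t$ trial predictions in all. You would like to keep every candidate in the waiting room, so that you can call back the runner-up if your favorite falters. But the brokers will not wait. Once you move on, you may still hire an earlier broker, but you cannot test him again. How much has this rule cost you?

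Bergman & Rivest (1995) search for experts under this rule. Their algorithms remember one earlier expert, called BestCoin, and do not test it after the next expert arrives. Their benchmark is $b_n$, the expected lowest error rate among $n$ experts. The loss against this benchmark mixes three handicaps: the trials are noisy, the distribution of error rates is unknown, and the searcher cannot go back. We isolate the third by comparing two searchers who face the same noise and who both know the distribution.

We show that going back is worth at most a constant factor in trials. Remembering BestCoin, on the other hand, can be worth a factor of order $\ln t$, and never more.

Going back is known to be unnecessary in some problems without a deadline. Banks & Sundaram (1992) treat discounted rewards, and Chandrasekaran & Karp (2014) minimize the expected number of trials when there are two kinds of expert. A deadline changes the problem, because an expert who was rightly dismissed early may be the best prospect when time is short.

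For a fixed budget, three kinds of result are close to ours. Guha & Munagala (2007) obtain a constant fraction of the optimal reward without going back, in a more general model. Such a guarantee permits a constant additive loss in the error rate. Assadi & Wang (2020) and Jin, Huang, Tang & Xiao (2021) store a single expert and match the *worst-case* number of trials of unrestricted algorithms, up to constants. Gong & Sellke (2023), building on Grossman & Moshkovitz (2016), use moving rejection thresholds to attain the optimal exponent for the probability of missing a fixed target as $t\to\infty$. To our knowledge, no earlier result matches the unrestricted optimum for every distribution and every budget with $O(t)$ trials.

The noiseless analogue of our second question was settled by Brustle, Correa, Dütting & Verdugo (2022). A searcher who must decide on the spot needs $\Theta(n\ln\ln(1/\epsilon))$ draws to come within a factor $1+\epsilon$ of the best of $n$ rewards, and no number of draws suffices for $\epsilon=0$. We find the same double logarithm against an adaptive searcher with noisy trials, but here the factor stops growing at $\ln t$.

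Section 2 gives an application. Section 3 contains the main result. Section 4 treats the searcher who remembers nobody, and section 5 proves that the bound given there is tight.

## 2 An AI Application: Screening Predictors

Consider a learner that generates candidate predictors at random, such as rules about its environment or trained models, and checks each against fresh examples. Only one candidate fits in working memory. Successive halving (Karnin, Koren & Somekh 2013) and similar methods return to the survivors round after round, so they must store and reload many candidates.

If the learner knows from experience how its generator's error rates are distributed, our main theorem bounds what this reloading can achieve. With a constant factor more examples, it can do as well by loading each candidate once and saving only one.

## 3 Finding Good Experts Without Going Back

We represent the experts by coins $c_1,c_2,\ldots$. A flip of $c_i$ fails with probability $r_i$, and the $r_i$ are independent draws from a distribution $F$ on $[0,1]$. Drawing a coin is free. An algorithm may depend on $F$ and may be randomized. It must respect its budget of flips on every execution, and it outputs one coin, possibly unflipped. We distinguish three kinds of algorithm.

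- An algorithm *retains all* coins if it may flip and output any coin.
- It *retains one* if it flips only the latest coin drawn, but may hold one earlier coin, BestCoin, for output.
- It *retains none* if it flips and outputs only the latest coin drawn.

Let $V_t^{\rm all}\le V_t^{\rm one}\le V_t^{\rm none}$ be the least expected error rates attainable with $t$ flips.

**Theorem 1** *There are an absolute constant $C$ and an algorithm (**KeepExpert**) that retains one coin, such that for every $F$ and every $t\ge1$ it uses at most $Ct$ flips and has expected error at most $V_t^{\rm all}$. That is,*
$$V_{Ct}^{\rm one}\le V_t^{\rm all}.$$

Since there is no additive term, the theorem applies even when the unrestricted searcher comes exponentially close to the best error rate in the population. This is also the difficulty. Imitating that searcher with constant probability is easy, but the imitation may miss the deadline, and we need a fallback that loses no more than we can win back.

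All constants in $O(\cdot)$ are absolute. If $F$ is supported on $\{0,1\}$, it is optimal to flip each coin once, stop at the first success, and otherwise output a new coin. This retains none. So we assume that $F$ has mass in $(0,1)$.

The *record* of a coin is the sequence of its outcomes. Given everything an algorithm has seen, the error rates are independent. A coin with $f$ failures in $m$ flips has posterior proportional to $r^f(1-r)^{m-f}F(dr)$, however the flips were scheduled. For fixed $m$, the posterior mean is nondecreasing in $f$.

### 3.1 Turning an Algorithm into a Test

A *test of length $m$* flips one new coin at most $m$ times and then accepts or rejects it. To *run* a test is to apply it to new coins until one is accepted. The *waste* $W$ is the number of flips spent on rejected coins. The applications are independent and identically distributed, so $W$ is independent of the accepted coin's error rate and record.

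A run *with allowance $s$* gives up as soon as its waste reaches $s$. It uses at most $s+m$ flips. Conditioning on its success does not change the distribution of the accepted coin.

**Lemma 1** *Let $E$ be a set of records of length $m\ge1$, and let $0<\delta<1$. Suppose that some algorithm with $T$ flips produces, with probability at least $1-\delta$, a coin whose first $m$ outcomes lie in $E$. Then there is a test of length $m$ that accepts only records in $E$ and satisfies*
$$\Pr(W\ge s)\le\delta^{s/T}\qquad\text{for all }s\ge0.$$

The proof uses a product potential, in the spirit of the index theory for risk-sensitive bandits (Denardo, Park & Rothblum 2007).

**Proof.** Put $\theta=\ln(1/\delta)/T$. For a record $x$ of length at least $m$, let $U(x)=0$ if its first $m$ outcomes lie in $E$, and $U(x)=1$ otherwise. For shorter records let
$$U(x)=\min\{1,\ e^\theta\,\mathbb E[U(x')\mid x]\},$$
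where $x'$ is $x$ extended by one flip. Then $U(x)\le e^\theta\mathbb E[U(x')\mid x]$ for every $x$.

Let $x_1$ be the record of a new coin after one flip. We claim that $e^\theta\mathbb EU(x_1)\le1$. Suppose not, so that unflipped coins have $U=1$. Pad the algorithm to exactly $T$ flips, and let $\Pi_s$ be the product of $U$ over all coins after $s$ flips. A flip changes one factor, so $e^{\theta s}\Pi_s$ is a submartingale. It starts at 1, and its mean increases strictly at the first flip. But $\Pi_T\le1$ always, and $\Pi_T=0$ when the algorithm succeeds. Hence $1<e^{\theta T}\mathbb E\Pi_T\le1$, a contradiction.

The test flips once, and continues while the record is shorter than $m$ and has $U<1$. It accepts if it reaches a record in $E$. If $\tau$ is its number of flips, backward induction gives
$$\mathbb E[e^{\theta\tau};\text{ reject}]=e^\theta\mathbb EU(x_1)\le1.$$
In particular, it accepts with positive probability. Moreover, $e^{\theta(\tau_1+\cdots+\tau_k)}\mathbf 1\{\text{the first }k\text{ coins are rejected}\}$ is a nonnegative supermartingale in $k$. The maximal inequality gives $\Pr(W\ge s)\le e^{-\theta s}$. ∎

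The next lemma is the familiar reduction to a single coin by simulating the others (compare Guha & Munagala 2007).

**Lemma 2** *For every algorithm with $T$ flips there is a test of length $T$, with $\mathbb EW\le T$, whose accepted coin has the same error-rate distribution as the algorithm's output.*

**Proof.** We may assume that the algorithm uses only the first $T+1$ coins. Put the real coin in a uniformly random one of these positions, simulate the others from $F$, and accept if the real coin is output. The execution is independent of the position. So the accepted coin has the right distribution, the acceptance probability is $1/(T+1)$, and the expected number of real flips is at most $T/(T+1)$. Wald's identity gives $\mathbb EW\le T$. ∎

We also need to limit how misleading a selected coin's record can be. The *deviation* $d_i$ of coin $i$ is its number of failures minus $r_i$ times its number of flips. We may count all flips, or only the first $m$ of each coin for a fixed $m$.

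**Lemma 3** *For every algorithm:*

*(a) $\mathbb E\sum_i d_i^2/(r_i(1-r_i))$ is at most the expected number of flips, where $0/0=0$.*

*(b) If there are at most $T$ flips, the probability that some coin with $r_i(1-r_i)\le\nu$ has $|d_i|\ge d$ is at most $2\exp\left(-\frac d2\ln\left(1+\frac d{T\nu}\right)\right)$.*

**Proof.** Condition on the error rates. Each flip raises the expectation of the sum in (a) by at most 1, and Fatou's lemma covers runs of unbounded length.

Part (b) is Bennett's argument with the hyperbolic cosine, as in Pinelis (1994). A centered flip $\xi$ of variance at most $\nu$ has $\mathbb Ee^{\pm\lambda\xi}\le\exp(\nu(e^\lambda-1-\lambda))$ for $\lambda\ge0$. So each flip multiplies the expectation of $\prod_i\cosh(\lambda d_i)$, taken over the coins in question, by at most this factor. Markov's inequality bounds the probability by $2\exp(-\lambda d+T\nu(e^\lambda-1-\lambda))$. Take $\lambda=\ln(1+s)$ with $s=d/(T\nu)$, and use $(1+s)\ln(1+s)-s\ge\frac s2\ln(1+s)$. ∎

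### 3.2 The Reference Experiment

All our tests come from one thought experiment. Run an optimal $t$-flip algorithm that retains all coins, and let $\rho$ be the error rate of its output. Then flip that coin until it has had $2t$ flips in total. The whole experiment takes at most $3t$ flips.

Let $X$ be the number of failures in the coin's $2t$ flips, and $Z$ the number in the last $t$ of them. These last flips come after the coin was chosen. So, given $\rho$ and all earlier flips, $Z$ is binomial with parameters $t$ and $\rho$.

Let $h(x)$ be the posterior mean of a coin with $x$ failures in $2t$ flips. Then $h(X)$ is the mean of $\rho$ given everything observed. Define
$$\mu=\mathbb E\rho=V_t^{\rm all},\qquad \sigma=\mathbb E|h(X)-\mu|,$$
$$v=\mu(1-\mu),\qquad a=\sqrt{tv}+1,\qquad u=a/t.$$
Here $\sigma$ measures how much the outcome of the optimal search varies, and $u$ is the accuracy of $t$ flips near $\mu$. We have $0<\mu<1$ and $h(0)\le\mu\le b_1\le h(2t)$, where $b_1$ is the mean of $F$. We often use $|r(1-r)-v|\le|r-\mu|$.

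**Lemma 4**

*(a) $\Pr(X=2t)\ge\mu^{3t}$.*

*(b) $h(x)\le\mu+\sigma/\Pr(X\ge x)$ for $x=0,\ldots,2t$. In particular, $b_1\le\mu+\sigma\mu^{-3t}$.*

*(c) For $D>0$, $\ \Pr(|\rho-\mu|\ge D)\le 7\sigma/(D\min\{1,D/u\})$.*

**Proof.** As long as every flip has failed, the next fails with probability at least $b_1\ge\mu$. This gives (a). Part (b) follows from Markov's inequality, since $h$ is nondecreasing.

For (c), let $\phi(z)$ be $(z-t\mu)/(5a)$ clipped to $[-1,1]$, and put $G(p)=\mathbb E\phi(\mathrm{Bin}(t,p))$. Then
$$G'(p)=t\,\mathbb E[\phi(Z'+1)-\phi(Z')]\ge0,\qquad Z'\sim\mathrm{Bin}(t-1,p).$$
If $|p-\mu|\le u$, then $|\mathbb EZ'-t\mu|\le2a$ and $\operatorname{Var}Z'\le tv+a\le a^2$. By Chebyshev's inequality, $|Z'-t\mu|\le4a$ with probability at least $3/4$, and then the increment of $\phi$ is $1/(5a)$. Thus $G'(p)\ge1/(7u)$ on this interval. Consequently
$$\tfrac17\,\mathbb E\big[|\rho-\mu|\min\{1,|\rho-\mu|/u\}\big]\le\mathbb E[(\rho-\mu)(G(\rho)-G(\mu))].$$
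The right side equals $\mathbb E[(\rho-\mu)\phi(Z)]=\mathbb E[(h(X)-\mu)\phi(Z)]\le\sigma$. Now apply Markov's inequality. ∎

If $\sigma=0$, part (b) shows that an unflipped coin is already optimal. We therefore assume $\sigma>0$, and put $\gamma=\sigma/u$ and $\gamma_0=37^{-20}$.

### 3.3 An Algorithm That Retains One Expert

The algorithm has three stages, each working on new coins. The number $M$ is a sufficiently large absolute constant.

**Algorithm 1 KeepExpert**

> **Input:** *the distribution $F$ and the budget $t$ to be matched.*
>
> *Run* **Copy**$(M)$. *If it returns a coin, output that coin and stop.*
>
> *If $\gamma\le\gamma_0$, run* **Playoff**. *If it returns a coin, output that coin and stop.*
>
> *Run* **Ladder** *and output its coin.*

The stages are constructed in the proofs of the next three lemmas.

**Lemma 5** *For $M\ge1$, **Copy**$(M)$ retains no coin and uses $O(t\ln 2M)$ flips. Suppose that, whenever it gives up, we run an algorithm with expected error at most $\mu+M\sigma+\epsilon$, where $\epsilon\ge0$. Then the combination has expected error at most $\mu+\epsilon$.*

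**Lemma 6** *The procedure **Ladder** retains one coin, uses $O(t)$ flips, and has expected error at most $\mu+O(\sigma+u)$.*

**Lemma 7** *If $\gamma\le\gamma_0$, then **Playoff** retains one coin, uses $O(t)$ flips, and gives up with probability $O(\gamma)$. The error rate $r$ of its coin satisfies $\mathbb E[r-\mu;\text{ a coin is returned}]\le O(\sigma)$.*

**Proof of Theorem 1.** Consider the stages after Copy. If $\gamma>\gamma_0$, then $u=O(\sigma)$, so Ladder has expected error at most $\mu+O(\sigma)$. If $\gamma\le\gamma_0$, then Playoff followed by Ladder has expected error at most
$$\mu+O(\sigma)+O(\gamma)(\sigma+u)=\mu+O(\sigma).$$
Choose $M$ to exceed both implied constants, and apply Lemma 5 with $\epsilon=0$. ∎

**Proof of Lemma 5.** Perform the reference experiment twice and choose the coin with the smaller posterior mean. This takes $T=6t$ flips. By Jensen's inequality its expected error is
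$$\mu-\tfrac12\mathbb E|h(X)-h(X')|\le\mu-\sigma/2,$$
where $X'$ is an independent copy of $X$. Convert this algorithm into a test by Lemma 2. A run with allowance $2T$ succeeds with probability at least $1/2$.

**Copy** makes up to $\lceil\log_2(2M+1)\rceil$ such runs and returns the first coin accepted. It gives up with probability $p\le1/(2M+1)$. The combination has expected error at most $\mu-(1-p)\sigma/2+p(M\sigma+\epsilon)\le\mu+\epsilon$. ∎

### 3.4 The Ladder

Like the algorithms of Bergman & Rivest, Ladder uses stricter and stricter tests and replaces BestCoin at each acceptance. The lenient tests are short and finish quickly, so all the tests can share one budget.

**Proof of Lemma 6.** Put $w=\sigma+u$. Since $v\le tw^2$ and $tw\ge1$,
$$v+y\le2twy\qquad\text{for }y\ge w.\tag{1}$$

*One rung.* Fix $k\ge13^4$, and put $D=kw$ and $m=\lceil tk^{-1/4}\rceil\le t$. Let $E$ consist of the records of length $m$ with at most $m(\mu+2D)$ failures.

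By Lemma 4(c), $\Pr(|\rho-\mu|\ge D)\le7/k$. If $|\rho-\mu|<D$ and the reference coin misses $E$, its deviation $d$ over the first $m$ flips is at least $mD$. By (1),
$$\frac{d^2}{\rho(1-\rho)}\ge\frac{m^2D}{2tw}\ge\frac{t\sqrt k}{2}.$$
By Lemma 3(a), this has probability at most $6/\sqrt k$. So the reference experiment misses $E$ with probability at most $13/\sqrt k\le k^{-1/4}$. Lemma 1 gives a test with
$$\Pr(W\ge s)\le k^{-s/(12t)}.\tag{2}$$
A run of this test takes at most $12t/\ln k+m\le3t$ flips on average.

Suppose the accepted coin has error rate $r=\mu+y$ with $y\ge4D$. Then its deviation satisfies $|d|\ge my/2$, so (1) gives $d^2/(r(1-r))\ge ty/(8w\sqrt k)$. By Lemma 3(a), $\mathbb E[y;\,y\ge4D]\le24w\sqrt k\le D$. Hence the accepted coin has
$$\mathbb Er\le\mu+5kw.\tag{3}$$

*All rungs.* Let $k_0=13^4$ and $k_{j+1}=k_j^2$, and let $N\ge0$ be least with $k_Nw\ge1$. **Ladder** starts with an unflipped BestCoin, which satisfies (3) for $k=k_N$. It runs the tests for $k_{N-1},\ldots,k_0$ in that order, and each accepted coin becomes BestCoin. It returns BestCoin when it finishes or has made $193t$ flips.

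For $j<N$ we have $k_j<t$, so the accepted coins use at most $\sum_j2tk_j^{-1/4}\le t$ flips. Let $W_j$ be the waste on rung $j$ in the absence of a deadline. Rung $j$ is completed in time if $W_{j+i}<48t(3/4)^i$ for all $0\le i<N-j$. By (2), this fails with probability at most
$$\sum_{i\ge0}k_j^{-4(3/2)^i}\le2k_j^{-4}.$$
Accepted records have fixed lengths, so the wastes alone determine which rung supplies the output. That rung is therefore independent of the accepted coins. By (3), the expected error is at most
$$\mu+5k_0w+\sum_{j\ge0}2k_j^{-4}\cdot5k_{j+1}w\le\mu+6k_0w.\qquad∎$$

### 3.5 The Playoff

When $\sigma$ is much smaller than $u$, Ladder is too coarse. But then $\rho$ is nearly constant. We can collect a few coins with almost the same error rate and keep the one with the best record.

**Proof of Lemma 7.** Put $\eta=\gamma^{1/4}u$, and call a coin *typical* if $|r-\mu|<\eta$. By Lemma 4(c), the reference coin is typical with probability at least $1-7\gamma^{1/2}$. The choice of $\gamma_0$ gives $37\gamma^{1/4}\le\gamma^{1/5}$. We use the first of the following cases that applies.

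*Case 1: $\mu\ge1/2$ and $tv\le1/8$.* Here $t(1-\mu)\le1/4$, so $\mu^{3t}\ge1/4$. By Lemma 4(b), $b_1\le\mu+4\sigma$. **Playoff** returns an unflipped coin.

*Case 2: $v<2\eta$.* The inequality $tv<2\gamma^{1/4}(\sqrt{tv}+1)$ forces $tv\le1$. Hence $t\eta\le2\gamma^{1/4}$ and $tv\le1/8$. As Case 1 does not apply, $\mu<1/2$, and so $\mu\le2v<4\eta$.

The probability that any typical coin fails a flip in the reference experiment is thus at most $3t\cdot5\eta\le30\gamma^{1/4}$. Therefore $\Pr(X>0)\le\gamma^{1/5}$. Apply Lemma 1 to the record of $2t$ successes. **Playoff** runs this test with allowance $15t$. It gives up with probability at most $\gamma$, and an accepted coin has posterior mean $h(0)\le\mu$.

*Case 3: $v\ge2\eta$.* Now typical coins have $v/2\le r(1-r)\le3v/2$. Define
$$I(d)=d\ln\left(1+\frac d{tv}\right),\qquad J(x)=I(\max\{0,\,x-2t\mu\}).$$
The function $I$ is increasing, and $I(cd)\le c^2I(d)$ for $c\ge1$. We call $J(x)$ the *score* of a coin with $x$ failures in $2t$ flips.

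*Step 1: a low score implies a good posterior mean.* We show that, for an absolute integer constant $c_1\ge1$,
$$h(x)\le\mu+\sigma e^{c_1(1+J(x))}.\tag{4}$$
This is clear for $x=0$. For $x\ge1$ we bound $\Pr(X\ge x)$ from below and apply Lemma 4(b).

We need two facts about the binary relative entropy $\mathrm{kl}$. First, for $0<p<1$ and $0\le y\le1-p$,
$$\mathrm{kl}(p+y,p)\le2y\ln\left(1+\frac y{p(1-p)}\right).\tag{5}$$
If $y\le2p(1-p)$, this follows from $\mathrm{kl}\le y^2/(p(1-p))$. Otherwise $p<1/2$ and $p<y$, and it follows from $\mathrm{kl}\le(p+y)\ln(1+y/p)$.

Second, for an integer $0\le z\le t$,
$$\Pr(\mathrm{Bin}(t,p)\ge z)\ge\tfrac14e^{-2t\,\mathrm{kl}(z/t,p)}.\tag{6}$$
Indeed, a binomial with integer mean $z$ has median $z$ (Kaas & Buhrman 1980). So if $P$ is the left side of (6), the data processing inequality gives $t\,\mathrm{kl}(z/t,p)\ge\frac12\ln(1/P)-\ln2$.

If the reference coin is typical and has fewer than $t\mu-5a$ failures in its first $t$ flips, its deviation exceeds $4a$ in absolute value. By Lemma 3(a), this has probability at most $3t(3v/2)/(16a^2)\le9/32$. So with probability at least $1/2$ the coin is typical and has at least $t\mu-5a$ failures in those flips.

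Put $d=\max\{0,x-2t\mu\}$ and $z=\lceil t\mu+d+5a\rceil$. On the event just described, $Z\ge z$ implies $X\ge x$, and $0\le z-t\rho\le d+7a$. If $z\le t$, then (5) gives $t\,\mathrm{kl}(z/t,\rho)\le4I(d+7a)$, and (6) gives
$$\Pr(X\ge x)\ge\tfrac18e^{-8I(d+7a)}.\tag{7}$$
If $z>t$, then $t(1-\mu)<d+5a$, and (5) gives $t\ln(1/\mu)=t\,\mathrm{kl}(1,\mu)\le2I(d+7a)$. In that case (7) follows from Lemma 4(a).

Finally, $I(d+7a)\le64\max\{I(d),I(a)\}$. If $tv>1/8$, then $I(a)\le a^2/(tv)\le15$. If $tv\le1/8$, then $\mu<1/2$ and $2t\mu\le1/2$, so $d\ge1/2\ge a/3$ and $I(a)\le9I(d)$. Either way, $I(d+7a)=O(1+J(x))$. This proves (4).

*Step 2: one round finds a low score.* Let $E$ consist of the records of length $2t$ under which the posterior probability of being atypical is at most $\gamma^{1/4}$. By Markov's inequality, the reference experiment misses $E$ with probability at most $7\gamma^{1/4}\le\gamma^{1/5}$.

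A *round* is a run, with allowance $3t$, of the test that Lemma 1 gives for $E$. It uses at most $5t$ flips. Its score is that of the accepted coin, or $\infty$ if it gives up. We claim that for $y\ge0$,
$$\Pr(\text{score}>y)\le2\gamma^{1/5}+2e^{-y/60}.\tag{8}$$
This is trivial for $y<4$. For $y\ge4$, the first term covers giving up and accepting an atypical coin.

To handle typical coins, define $d_y$ by $I(d_y)=y$. We have $I(4t\eta)\le16(t\eta)^2/(tv)\le4$. For the last inequality, use $t\eta\le2\gamma^{1/4}\sqrt{tv}$ when $tv\ge1$, and $\eta\le v/2$ when $tv<1$. Hence $d_y\ge4t\eta$. A typical coin with score above $y$ therefore has deviation at least $d_y-2t\eta\ge d_y/2$. By Lemma 3(b), the round contains such a coin with probability at most
$$2\exp\left(-\frac{d_y}4\ln\left(1+\frac{d_y}{15tv}\right)\right)\le2e^{-y/60}.$$
This proves (8).

*Step 3: keep the best of several rounds.* **Playoff** plays $K=120c_1$ rounds, holding as BestCoin the accepted coin with the lowest score so far. Let $J_*$ be the lowest score of any round, and put $y_*=12\ln(1/\gamma)$. Playoff returns BestCoin if $J_*\le y_*$, and gives up otherwise.

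By (8) and independence, $\Pr(J_*>y)\le4^Ke^{-2c_1y}$ for $0\le y\le y_*$. So Playoff gives up with probability at most $4^K\gamma$. By (4),
$$\mathbb E[r-\mu;\ J_*\le y_*]\le\sigma e^{c_1}\left(1+\int_0^{y_*}c_1e^{c_1y}\Pr(J_*>y)\,dy\right)\le\sigma e^{c_1}(1+4^K).\qquad∎$$

## 4 Can We Do Without BestCoin?

Both Ladder and Playoff hold a coin in reserve while looking for a better one. Without a reserve we must apply the strictest test first and lower our standards as time runs out. Each standard then receives its own budget of order $t$.

Write
$$\ell=\ln\min\{t,\ \ln(1/\epsilon)\},$$
with $\ln(1/0)=\infty$.

**Theorem 2** *For every $F$, every $t\ge16$ and every $0\le\epsilon\le1/16$, there is an algorithm (**SpotExpert**) that retains no coin, uses $O(t\ell)$ flips, and has expected error at most $V_t^{\rm all}+\epsilon$. In particular, $O(t\ln t)$ flips match $V_t^{\rm all}$ exactly.*

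### 4.1 Tests with Falling Standards

For $\lambda\ge1$, let $E_\lambda$ consist of the records of length $2t$ with posterior mean at most $\mu+\sigma e^\lambda$. By Markov's inequality, the reference experiment misses $E_\lambda$ with probability at most $e^{-\lambda}$.

If $\mu\ge(4t)^{-4}$, put $\lambda_0=1$. Otherwise put $\lambda_0=\frac14\ln(1/\mu)>1$, and redefine $E_{\lambda_0}$ to contain only the record of $2t$ successes. The bound on missing this set still holds. A failure of the reference coin requires either $\rho>\sqrt\mu$ or a failure of some coin with error rate at most $\sqrt\mu$, so
$$\Pr(X>0)\le\sqrt\mu+3t\sqrt\mu\le\mu^{1/4}=e^{-\lambda_0}.$$
In both cases, records in $E_{\lambda_0}$ have posterior mean at most $\mu+e\sigma$.

*Phase $\lambda$* is a run, with allowance $9t$, of the test that Lemma 1 gives for $E_\lambda$. It uses at most $11t$ flips and gives up with probability at most $e^{-3\lambda}$.

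### 4.2 An Algorithm That Decides on the Spot

**Algorithm 2 SpotExpert**

> **Input:** *$F$, $t$ and $\epsilon$.*
>
> *Run* **Copy**$(5)$. *If it returns a coin, output that coin and stop.*
>
> *Let $\Lambda=\min\{\ln(1/\epsilon),\ t\ln(1/\mu)\}$.*
>
> *For $\lambda=\lambda_0,2\lambda_0,4\lambda_0,\ldots$, through the first value that is at least $\Lambda$, run phase $\lambda$. If a coin is accepted, output it and stop.*
>
> *Output a new coin.*

**Proof of Theorem 2.** We have $\Lambda/\lambda_0\le\min\{\ln(1/\epsilon),\,4t\ln 4t\}$, so there are $O(\ell)$ phases.

Consider the part of the algorithm after Copy, and measure errors relative to $\mu$. The first phase contributes at most $e\sigma$. Phase $2\lambda$ is reached with probability at most $e^{-3\lambda}$, so the later phases contribute at most $\sum_\lambda e^{-3\lambda}\sigma e^{2\lambda}\le\sigma$. By Lemma 4(b), the final new coin contributes at most
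$$e^{-3\Lambda}\min\{1,\ \sigma\mu^{-3t}\}\le\epsilon+\sigma.$$
The total is at most $5\sigma+\epsilon$, and Lemma 5 completes the proof. ∎

## 5 Comparison of Retaining One Expert and Retaining None

We now show that no algorithm retaining no coin can avoid the factor $\ell$. The bound holds even against a searcher who merely compares two coins.

**Theorem 3** *For all sufficiently large $t$ and all $0\le\epsilon\le1/t$, there is a distribution $F$ such that $V_S^{\rm none}>V_t^{\rm one}+\epsilon$ for every $S\le t\ell/40$.*

The proof is a change of measure, a device that Gong & Sellke (2023) also use for fixed budgets. Ours makes later coins look steadily worse until the algorithm is forced to accept one.

**Proof.** *The distribution.* Let $N$ be the largest integer with $2^{N+1}\le\frac1{20}\min\{t,\ln(1/\epsilon)\}$. Put $Y=2^{N+1}$ and $\delta=e^{-4Y}/\sqrt t$. For $0\le j<N$ put
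$$y_j=2^{j+2},\qquad\Delta_j=\sqrt{20y_j/t}\le1,\qquad\pi_j=2\delta e^{y_j}/\Delta_j.$$
With probability $\pi_j$ a coin has *type $j$*, meaning error rate $(1+\Delta_j)/2$. Otherwise it is fair. Since $\sum_je^{y_j}\le2e^Y$, the total mass $\pi=\sum_j\pi_j$ is at most $e^{-3Y}$. Call $r-1/2\ge0$ the *excess* of a coin.

*Retaining one.* Flip two coins $\lfloor t/2\rfloor$ times each, and output the one with fewer failures. By Hoeffding's inequality, a type $j$ coin ties or beats a fair coin with probability at most $\exp(-\lfloor t/2\rfloor\Delta_j^2/4)\le e^{-2y_j}$. Adding the case where neither coin is fair, the expected excess is at most
$$2\sum_j\delta e^{y_j}(e^{-2y_j}+\pi)\le\delta/25.$$

*Retaining none.* Take an optimal algorithm with $S$ flips. We may assume that it is deterministic and never discards an unflipped coin. An *outcome* lists the types (or fairness) of the coins drawn and the results of all flips. Let $P$ be the distribution of the outcome.

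Put $q=\lfloor t/40\rfloor$. For large $t$ we have $N\ge1.2\,\ell$, and so $S<Nq$. A coin is drawn in *period $j$* if the number of earlier flips lies in $[jq,(j+1)q)$.

Define a second distribution $Q$ on outcomes. Types are drawn as before, but a fair coin drawn in period $j$ is flipped as though it had type $j$. Other coins behave as usual.

Let $L_s$ be the likelihood ratio of $Q$ to $P$ after $s$ flips. An altered flip of bias $\Delta$ multiplies it by a factor whose $Q$-mean is $1+\Delta^2$. Thus $L_s/\prod(1+\Delta^2)$, with the product over the altered flips so far, is a nonnegative $Q$-martingale. Call an outcome *regular* if this martingale stays below 2. Regular outcomes have $Q$-probability at least $1/2$. On such an outcome, the likelihood ratio at the moment a coin is drawn in period $j$ is at most
$$2\exp\Big(q\sum_{i\le j}\Delta_i^2\Big)\le2e^{y_j}.\tag{9}$$

The output is the last coin drawn. Divide the regular outcomes $\omega$ into two classes.

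1. *The output is fair.* Say it was drawn in period $j$. Change its type to $j$, keeping all flips, to obtain an outcome $\omega'$. This map is injective. By (9), $P(\omega')\ge Q(\omega)\pi_j/(2e^{y_j})$. So $\omega'$ contributes at least $Q(\omega)\delta/2$ to the expected excess under $P$.
2. *The output is not fair.* Its flips are unaltered, so (9) gives $P(\omega)\ge Q(\omega)/(2e^Y)$. Then $\omega$ itself contributes at least $Q(\omega)\Delta_0e^{-Y}/4\ge Q(\omega)\delta/2$.

One of the classes has $Q$-probability at least $1/4$. Hence the expected excess is at least $\delta/8$, and $V_S^{\rm none}-V_t^{\rm one}>\delta/12$.

This settles $\epsilon=0$. For $0<\epsilon\le1/t$ we have $\delta\ge\epsilon^{1/5}\epsilon^{1/2}>12\epsilon$ once $t$ is large. ∎

| Coins retained | To match $V_t^{\rm all}$ exactly | To come within $1/t$ |
|---|---|---|
| One | $O(t)$ | $O(t)$ |
| None | $\Theta(t\ln t)$ | $\Theta(t\ln\ln t)$ |

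Table 1: Flips needed without going back, in the worst case over distributions.

For $\epsilon=0$, the differences in expected error in this example are exponentially small. Theorem 2 shows that a full factor of $\ln t$ can arise only from extremely small differences.

## 6 Conclusions

Theorem 1 shows that the form of search used by Bergman & Rivest, with one expert under test and one on file, costs at most a constant factor in trials for every distribution. Theorems 2 and 3 show that the expert on file is essential. Without it the worst-case factor is $\Theta(\ln t)$.

Our constant is very large, and we have not tried to find the best one. Our tests are also built from the distribution $F$. The main open question is whether every algorithm that does not know $F$ can be matched, for all $F$ at once, by one that retains a single coin and uses a constant factor more trials.
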